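\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{theorema}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{A Short Proof that Finding the Optimal Robust Classifier Is $\mathcal{NP}$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal robust classifier marks the limit of what any defense against adversarial perturbations can achieve. Shaeiri, Nobahari and Rohban stated that finding it under $\ell_p$ perturbations is $\mathcal{NP}$-hard, even when the distribution is fully known. In this paper, we give a short proof of this theorem. We map an arbitrary graph to labeled points with coordinates $0$, $2$ and $3$. A vertex cover then gives a classifier by a one-line formula, and a classifier gives a vertex cover by one query per edge. The same points serve every $p\in(0,\infty]$, so no $\ell_p$ distance has to be calculated, and writing them in unary covers $p=0$. The only outside result we use is the hardness of vertex cover in general graphs. The proof also avoids a gap in the original argument.
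\end{abstract}

\section{Introduction}

For a known distribution with finite support, the most accurate classifier is easy to find: it predicts the most likely label at each point. An adversary who can move the input couples these choices, because examples with different labels may be moved to the same place. The main theorem of Shaeiri, Nobahari and Rohban \cite[Theorem~1]{snr} says that this makes the problem $\mathcal{NP}$-hard. Their claim covers every $p\in(0,\infty]$ with every radius $\epsilon>0$, and a remark extends it to $p=0$ with a radius that grows with the instance.

The usual route to such a result places one point for each vertex of a graph, so that exactly the adjacent pairs are close. This takes a distance calculation and a scale fitted to the norm. It leads us to ask:

\medskip
\emph{Can one construction, checked by inspection, prove the theorem for all $p$?}
\medskip

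In Section~\ref{sec:red}, we describe such a construction. In Section~\ref{sec:theory}, we state the theorem precisely, together with a version for three labels. Appendix~\ref{app:proofs} contains the complete proofs, which rest on two short counting lemmas.

\section{Related Work}

The proof in \cite{snr} reduces from the distance-$3$ independent set problem through a signed incidence matrix, scaled by a $p$-th root. It accounts only for perturbations that land on other data points. With all perturbations allowed, its instances become trivial (Appendix~\ref{app:orig}). For $p\ge1$ it can be repaired by doubling the scale. The repaired argument still needs the distance calculation, a rational approximation of the root, and separate treatment of $0<p<1$ and $p=0$.

The connection with vertex cover is well known. Join two differently labeled examples when their perturbation sets meet. The examples on which an optimal robust classifier fails then form a minimum-weight vertex cover of this \emph{conflict graph}. See Yang et al.\ \cite{yang}, who build on Gottlieb et al.\ \cite{gkk}, and Dai et al.\ \cite{dai}. Both \cite{yang} and \cite{dai} point out the resulting hardness in the multi-class case. A complete proof must also show that hard graphs arise from $\ell_p$ balls. For $p=2$ one can quote the hardness of independent set in unit disk graphs \cite{ccj}. This even gives hardness in the plane, but it leaves the geometric work to the quoted theorem. The closest direct reduction we know is that of Blum and Saless \cite[Theorem~4.9]{bs}, for a margin problem in data poisoning with at least three classes. They realize colored $3$-regular graphs as graphs of close, differently labeled pairs, and use the hardness of vertex cover on this restricted class.

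Our proof starts from an arbitrary graph and needs no distance calculation or roots. It also bypasses the conflict graph characterization, since it writes down both the classifier and the cover. Its combinatorial pattern, an edge replaced by a path with two inner vertices, is due to Poljak \cite{poljak}, and the unary encoding used for $p=0$ is standard. Our contribution is the choice of points that realizes this pattern for all $p$ at once, and the two explicit maps.

\section{Proposed Reduction}\label{sec:red}

Let $G$ be a simple graph with vertices $1,\dots,n$ and $m$ edges, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$. The labels are $0,1,\dots,n$. We let $D_G$ be the uniform distribution on the following $n+2m$ examples, each written as (point, label):
\begin{equation}\label{eq:red}
\begin{aligned}
s_u&=(3e_u,\ 0) &&\text{for every vertex } u,\\
s_{uv}&=(3e_u+2e_v,\ u) &&\text{for every ordered pair $(u,v)$ of adjacent vertices.}
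\end{aligned}
\end{equation}
We use only two properties of the adversary:
\begin{itemize}
\item[(a)] it can change any single coordinate by $\pm1$;
\item[(b)] it cannot change any coordinate by $3/2$ or more.
\end{itemize}
Both hold for the $\ell_p$ ball of radius $\epsilon$ whenever $0<p\le\infty$ and $1\le\epsilon<3/2$.

\subsection{Insights on the proposed reduction}

In the coordinates $u$ and $v$, an edge $\{u,v\}$ looks as follows, where each arrow is a move of type (a):
\[
\underset{s_u}{(3,0)}\to(3,1)\leftarrow\underset{s_{uv}}{(3,2)}\to(3,3)\leftarrow\underset{s_{vu}}{(2,3)}\to(1,3)\leftarrow\underset{s_v}{(0,3)}.
\]
At the corner $(3,3)$, the classifier must give up $s_{uv}$ or $s_{vu}$. To keep $s_{uv}$, it must also give up $s_u$, and this cost is paid only once for all the edges at $u$. So the classifier chooses an endpoint of every edge and pays for each vertex that it uses, which is the vertex cover problem.

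\section{Theoretical Results}\label{sec:theory}

We first recall the setting of \cite{snr} and fix the form of the input and output. Then we state the results.

\subsection{Basics and definitions}

Throughout, $L$ is a finite set of labels, $D$ is a distribution on $\mathbb{R}^d\times L$ with finite support, and a classifier is any function $h:\mathbb{R}^d\to L$. For $0<p<\infty$ we write $\|\delta\|_p=(\sum_i|\delta_i|^p)^{1/p}$. Also, $\|\delta\|_\infty=\max_i|\delta_i|$, and $\|\delta\|_0$ counts the nonzero entries of $\delta$.

\begin{definition}
A classifier $h$ \emph{fails} on an example $(x,y)$ if $h(x+\delta)\ne y$ for some $\delta\in\mathbb{R}^d$ with $\|\delta\|_p\le\epsilon$. Its adversarial error rate is the probability that it fails on $(x,y)\sim D$. A classifier that minimizes this rate is a \emph{$(p,\epsilon)$-optimal robust classifier}.
\end{definition}

\begin{definition}
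In the problem of \emph{finding} such a classifier, the input is $D$, listed as rational points with their labels and rational probabilities. The output is a $(p,\epsilon)$-optimal robust classifier, in any form that can be evaluated at rational points in polynomial time.
\end{definition}

Some requirement on evaluation is necessary, since a program that performs exhaustive search would otherwise be a valid output.

\subsection{Optimal classifiers}

\begin{theorem}\label{thm:main}
Fix $p\in(0,\infty]$ and $\epsilon>0$, or $p=0$ and $\epsilon\ge1$. Then finding a $(p,\epsilon)$-optimal robust classifier is $\mathcal{NP}$-hard, and so is computing its adversarial error rate.
\end{theorem}

For $p=0$ and $\epsilon<1$ the adversary cannot change the input, so no nontrivial case is left out. As in \cite{snr}, the dimension and the number of labels are part of the input. The number of labels can also be fixed.

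\begin{theorem}\label{thm:three}
Theorem~\ref{thm:main} remains true with $|L|=3$.
\end{theorem}

\noindent\textbf{Remark 1}: Because only (a) and (b) are used, the proof applies to any set $\Delta$ of allowed perturbations with $\{\pm e_1,\dots,\pm e_n\}\subseteq\Delta\subseteq(-3/2,3/2)^n$.

\medskip
\noindent\textbf{Remark 2}: With two labels the conflict graph is bipartite, and once it is built an optimal robust classifier can be found efficiently \cite{yang,dai}.

\medskip
The proofs of both theorems are in Appendix~\ref{app:proofs}.

\section{Conclusion and future work}

We derived the hardness of optimal robust classification from two properties of the adversary that every $\ell_p$ ball with $p>0$ has after scaling. Two directions remain:
\begin{itemize}
\item Our instances use one dimension per vertex. It would be useful to have an equally short proof in a fixed dimension.
\item Our instances have sparse, discrete support. They say little about structured families, such as Gaussian mixtures with many classes.
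\end{itemize}

\appendix

\section{Proofs}\label{app:proofs}

\begin{fact}[Karp \cite{karp}]\label{fact:karp}
A \emph{vertex cover} of a graph is a set of vertices that contains an endpoint of every edge. Computing the minimum size of a vertex cover is $\mathcal{NP}$-hard.
\end{fact}

In the next two lemmas the adversary satisfies (a) and (b), and $F(h)$ is the number of examples in \eqref{eq:red} on which $h$ fails.

\begin{lemma}\label{lem:up}
For every vertex cover $C$ of $G$, there is a classifier $h_C$ with $F(h_C)\le m+|C|$.
\end{lemma}

\begin{proof}
Define
\[
h_C(z)=\text{the least $u\in C$ with $z_u>3/2$, or $0$ if there is none.}
\]
By (b), a coordinate equal to $0$ stays below $3/2$, and a coordinate equal to $3$ stays above it. Hence $h_C$ does not fail on $s_w$ when $w\notin C$.

Given an edge, let $u$ be its least endpoint in $C$ and let $v$ be its other endpoint. After any perturbation of $s_{uv}$, coordinate $u$ exceeds $3/2$. The only other coordinate that may do so is $v$, and either $v\notin C$ or $v>u$. So $h_C$ does not fail on $s_{uv}$. This leaves at most $|C|$ failures at the vertices and one on each edge.
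\end{proof}

\begin{lemma}\label{lem:down}
From any classifier $h$, one can compute with $m$ evaluations a vertex cover $C_h$ of $G$ with $F(h)\ge m+|C_h|$.
\end{lemma}

\begin{proof}
For each edge, name its endpoints $u,v$ so that $h(3e_u+3e_v)\ne v$, and put $u$ in $C_h$. This is possible because one label cannot equal both endpoints, and it makes $C_h$ a vertex cover. By (a), $s_{vu}$ can be moved to $3e_u+3e_v$, so $h$ fails on it. This gives $m$ failures.

For each $u\in C_h$, fix one edge $\{u,v\}$ that put it there. The examples $s_u$ and $s_{uv}$ have different labels, and by (a) both can be moved to $3e_u+e_v$. So $h$ fails on one of them. These $|C_h|$ failures are distinct, since their first indices differ. None was counted before, since the example counted for $\{u,v\}$ was $s_{vu}$.
\end{proof}

\begin{theorema}
Fix $p\in(0,\infty]$ and $\epsilon>0$, or $p=0$ and $\epsilon\ge1$. Then finding a $(p,\epsilon)$-optimal robust classifier is $\mathcal{NP}$-hard, and so is computing its adversarial error rate.
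\end{theorema}

\begin{proof}
Let $p>0$. Taking a fixed rational number in $(2\epsilon/3,\epsilon]$ as the unit of length, we may assume $1\le\epsilon<3/2$, so that (a) and (b) hold. Given $G$, we build $D_G$ in polynomial time. If $h$ is optimal on $D_G$ and $C$ is a minimum vertex cover, then
\begin{equation}\label{eq:chain}
m+|C_h|\ \le\ F(h)\ \le\ F(h_C)\ \le\ m+|C|.
\end{equation}
Thus $C_h$ is a minimum vertex cover, and the optimal error rate is $(m+|C|)/(n+2m)$. Both claims follow from Fact~\ref{fact:karp}.

For $p=0$, let $r=\lfloor\epsilon\rfloor$ and write the points in unary: replace each coordinate $t\in\{0,1,2,3\}$ by a block of $rt$ ones followed by $r(3-t)$ zeros. Decode any real block as its number of ones divided by $r$. Each move in Lemma~\ref{lem:down} changes exactly $r$ entries, so that proof applies when we evaluate $h$ at the encoded points. An allowed perturbation changes each decoded coordinate by at most $1$, so the proof of Lemma~\ref{lem:up} applies when $h_C$ first decodes its input. Hence \eqref{eq:chain} holds again.
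\end{proof}

This completes the proof of the theorem of \cite{snr}. We now turn to the extension.

\begin{theorema}
Theorem~\ref{thm:main} remains true with $|L|=3$.
\end{theorema}

\begin{proof}
We may assume that the graph comes with a proper coloring $c$ by $\mathbb{Z}/3\mathbb{Z}$. To see this, follow \cite{poljak} and replace every edge by a path with two new inner vertices. Color these $1$ and $2$, and color the old vertices $0$. The minimum size of a cover grows by exactly $m$. Indeed, an old cover extends to a new one by adding one inner vertex per edge. Conversely, a new cover $C'$ contains an inner vertex of every path, and contains both if it misses both ends. Its old vertices, together with one end of each path of the latter kind, form an old cover of size at most $|C'|-m$.

Given such a colored graph, use the points of \eqref{eq:red}, but label $s_{uv}$ by $c(u)$ and $s_u$ by $c(u)+1$. In Lemma~\ref{lem:down}, name the endpoints so that $h(3e_u+3e_v)\ne c(v)$, which is possible since $c(u)\neq c(v)$. In Lemma~\ref{lem:up}, output $c(u)$ for the least $u\in C$ with $z_u>3/2$. If there is no such $u$, output $c(w)+1$ for the least vertex $w$ with $z_w>3/2$, and if there is no such $w$, output $0$. Both counts are unchanged, so the proof of Theorem~\ref{thm:main} applies.
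\end{proof}

\section{Details on the Original Reduction}\label{app:orig}

Nothing above depends on this appendix. For a graph with $k\ge3$ vertices, Lemma~1 in the appendix of \cite{snr} builds $k$ equally likely points with distinct labels. Each point has $k-1$ nonzero coordinates, all of absolute value $\lambda$. Here $\lambda=\epsilon(2k-4)^{-1/p}$ for $0<p<\infty$, and $\lambda=\epsilon$ for $p=\infty$. Since $k-1\le2k-4$, every point $x$ has $\|x\|_p\le\epsilon$, so the adversary can move all of them to the origin. Every classifier therefore fails on at least $k-1$ examples, and a constant classifier is optimal whatever the graph.

The gap is in the step that replaces classifiers on $\mathbb{R}^d$ by labelings of the vertices. In that construction, adjacent vertices are at distance $\epsilon$ and all other pairs are farther apart. For $p\ge1$, doubling $\lambda$ thus makes two balls meet exactly when their vertices are adjacent. This gives a reduction from the ordinary independent set problem, which is the repair mentioned in Section~2.

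\end{document}
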